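# A Polynomial-Size Conic Single-Level Reformulation for Mixed-Integer Linear Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the follower of a bilevel problem has integer variables, the known linear and convex single-level reformulations have exponential size in the worst case. This is usually attributed to $\Sigma_2^P$-hardness. We show that the barrier disappears once second-order cones are allowed. For every rational optimistic mixed-integer linear bilevel problem, we construct in polynomial time a mixed-integer second-order cone problem with the same objective function whose feasible set projects exactly onto the bilevel-feasible set. No boundedness is assumed, and linking variables may be continuous. If the leader's variables are binary and the follower's feasible region is bounded, three additional integer variables suffice, and one suffices for a pure-integer follower. For feasible instances with a binary leader and a bounded follower, convex quadratic constraints already reproduce the set of optimal solutions. We complement these results with conditional lower bounds. The new integer variables may need exponentially many bits, so our results concern modeling power and do not give a practical solution method.

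*Key words and phrases.* Mixed-integer linear bilevel optimization, Single-level reformulations, Second-order cone optimization, Computational complexity.

## 1. Introduction

Bilevel optimization models decisions that are taken in a hierarchy: a leader moves first and has to account for the optimal answer of a follower. Such models appear in pricing, network design, and the protection of infrastructure. In many of these applications, the follower's decisions are discrete.

These problems are hard. Jeroslow (1985) proved NP-hardness for continuous linear problems and $\Sigma_2^P$-hardness for binary ones. Sugishita and Carvalho (2026) recently showed that pure-integer problems stay in $\Sigma_2^P$ even without variable bounds. If the linking variables, i.e., the leader's variables in the follower's constraints, are continuous, then the feasible set need not be closed and the infimum need not be attained (Köppe et al. 2010).

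The most common way to handle a bilevel problem is to rewrite it as a single-level one. For a continuous linear follower, optimality conditions yield a mixed-integer linear problem (MILP) that can be built in polynomial time (Fortuny-Amat and McCarl 1981; Buchheim 2023). For a mixed-integer follower, Lefebvre and Schmidt (2025) apply a Dantzig–Wolfe convexification and then dualize. Assuming binary linking variables and a bounded follower, they obtain an MILP with exponentially many constraints. Reformulations based on decision diagrams (Vásquez et al. 2025) or on Lagrangian inequalities (Zhou et al. 2025) also have exponential size in the worst case. Basu et al. (2021) characterize the sets that mixed-integer bilevel constraints can describe, but without polynomial size bounds.

Lefebvre and Schmidt (2025, Section 5) regard exponential size as unavoidable. The usual argument is that a small reformulation would place a $\Sigma_2^P$-hard problem in NP; see also Woeginger (2021). This argument presupposes that the target class lies in NP. For pure-integer problems, one can escape it with nonconvex Diophantine equations (Matiyasevich 1993), but these form an undecidable class. In contrast, integer optimization over convex semialgebraic sets is decidable (Khachiyan and Porkolab 2000). It is thus natural to ask whether there is a polynomial-size reformulation with a convex continuous relaxation.

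We answer this question in the affirmative. Our contributions are the following.

(i) Every rational optimistic mixed-integer linear bilevel problem has an exact single-level reformulation with linear constraints and three-dimensional second-order cones, computable in polynomial time (Theorem 1). It adds polynomially many binary variables and one general integer variable. To our knowledge, this is the first polynomial-size mixed-integer convex reformulation of this class.

(ii) For binary leader variables and a bounded follower, three additional integer variables suffice in total. If the follower is pure-integer, a single one replaces all Dantzig–Wolfe constraints (Theorem 2).

(iii) For feasible instances with binary leader variables and a bounded follower, constraints of the form $u^2\le w$ suffice to reproduce all optimal solutions (Theorem 3). Our construction also shows that finding one bit of an optimal solution of a convex quadratically constrained integer problem is PSPACE-hard (Corollary 3), although feasibility of such problems is in NP.

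(iv) Unless the polynomial hierarchy collapses, (iii) is impossible with an MILP. Unless $\Sigma_2^P\subseteq\exists\mathbb R$, convex quadratic constraints cannot reproduce the feasible set, and the additional integer variable in (ii) cannot be dropped (Theorem 4).

The proofs build on several known ideas. Repeated squaring in conic systems is classical (Ben-Tal and Nemirovski 2001), and Tarasov and Vyalyi (2008) use it to compare arithmetic circuits by semidefinite optimization. Allender et al. (2009) read counts off the digits of succinctly given integers. Bertoni et al. (1985) show that arithmetic with integer division captures PSPACE. Further sources are credited where they are used.

Section 2 states the problem, and Section 3 develops the conic building blocks. Section 4 contains the main theorem. Sections 5 and 6 treat binary leader variables and quadratic constraints, and Section 7 gives the lower bounds.

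## 2. Problem Statement

We study the optimistic bilevel problem

$$
\begin{aligned}
\min_{x\in X,\,y}\quad & c^\top x+d^\top y\\
\text{s.t.}\quad & Ax+By\ge a,\\
& y\in\operatorname*{arg\,min}_{y'\in Y}\{f^\top y' : Cx+Dy'\ge b\},
\end{aligned}\tag{1}
$$

with $X=\mathbb Z^{n_x-p_x}\times\mathbb R^{p_x}$, $Y=\mathbb Z^{n_y-p_y}\times\mathbb R^{p_y}$, and $m_y$ follower constraints. The data are rational and, after scaling, integer. We write $L$ for the encoding length, $\mathcal F$ for the feasible set, $\mathcal S$ for the set of optimal points, and $\varphi(x)$ for the follower's optimal value.

A *conic system* consists of rational linear constraints and rotated second-order cone constraints
$$u^2\le vw,\quad v\ge0,\quad w\ge0,$$
where $u,v,w$ are rational affine functions. We abbreviate the latter by $u^2\le vw$. A *quadratic system* consists of rational linear and convex quadratic constraints. In both cases, some variables may be declared integer. A system is a *formulation* of a set if its solution set projects onto that set.

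We call a number or vector *short* if its encoding length is bounded by a fixed polynomial in $L$. All such polynomials below can be written down explicitly. We use the following standard fact (Schrijver 1986, Chapter 10). A polyhedron of polynomial dimension that is described by short inequalities is generated by short points and short integer directions, regardless of the number of inequalities. We also use that a polynomial-time predicate can be compiled, in polynomial time, into a Boolean circuit for any given input length.

## 3. Counting with Second-Order Cones

We first show that cones can multiply exactly by numbers with exponentially many digits.

**Lemma 1.** *Given $N\in\mathbb Z$ in binary, one can compute in polynomial time a conic formulation of $\{(v,w): v\ge0,\ w=2^Nv\}$ without integer variables.*

*Proof.* For $N=2^k$, consider $v,w\ge0$ together with
$$
\begin{aligned}
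t_0&=2v, & t_j^2&\le t_{j+1}v\quad(0\le j<k), & t_k&\le w,\\
2s_0&=w, & s_j^2&\le s_{j+1}w\quad(0\le j<k), & s_k&\le v.
\end{aligned}
$$
If $v>0$, induction gives $t_j\ge2^{2^j}v$ and hence $w\ge2^Nv$. If $w>0$, it gives $s_j\ge2^{-2^j}w$ and hence $v\ge2^{-N}w$. Thus, $w=2^Nv$ holds in all cases. Conversely, for $v\ge0$ and $w=2^Nv$, the values $t_j=2^{2^j}v$ and $s_j=2^{-2^j}w$ are feasible.

For general $N\ge0$, we chain these systems along the binary digits of $N$. For $N<0$, we exchange $v$ and $w$. ∎

Products with binary variables need no bounds either; cf. Lubin et al. (2022). For $\xi\in\{0,1\}$, there is an $s$ with
$$u^2\le\xi s,\qquad (v-u)^2\le(1-\xi)s\tag{2}$$
if and only if $u=\xi v$.

For a Boolean circuit $\Gamma$ with inputs $(\xi,\eta)$, let $N_\Gamma(\xi)$ denote the number of $\eta$ with $\Gamma(\xi,\eta)=1$. The next result stores this count in the digits of a continuous variable.

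**Proposition 1.** *Given $\Gamma$ and a positive integer $M$ in unary, one can compute in polynomial time an integer $\omega\ge M$ and a conic system in $\xi$, $\theta$, and further continuous variables with the following property. For every binary $\xi$, the system is feasible and determines $\theta$ uniquely, and*
$$\theta=2^\omega Q+N_\Gamma(\xi)+\varepsilon,\qquad Q\in\mathbb Z,\quad 0\le\varepsilon\le\tfrac18,\quad N_\Gamma(\xi)\le2^{\omega-3}.$$

*Proof.* We may assume that all gates are NAND gates and that the output is a gate. For binary $e,e',e''$, it holds $e=1-e'e''$ if and only if
$$e'+e''+2e+\sigma=3$$
for some $\sigma\in\{0,1\}$, which is then unique. We take this equation for every gate and add the equation stating that the output equals $1$.

At binary points, the two sides of each equation differ by at most $3$. Hence, the sum of the equations with weights $1,4,4^2,\dots$ is equivalent to all of them. This sum has the form
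$$\alpha^\top\zeta+\beta^\top\xi=\gamma$$
with nonnegative integer coefficients of polynomial encoding length. Here, $\zeta\in\{0,1\}^m$ collects $\eta$, the gate values, and the slacks. For fixed $\xi$, the equation has exactly $N_\Gamma(\xi)$ solutions. Thus, $N_\Gamma(\xi)$ is the coefficient of $z^0$ in the Laurent polynomial
$$P_\xi(z)=z^{-\gamma}\prod_{j=1}^m(1+z^{\alpha_j})\prod_i z^{\beta_i\xi_i}.\tag{3}$$

The coefficients of $P_\xi$ are nonnegative integers with sum $2^m$. Let $\omega=\max\{M,m+3\}$ and $\theta=P_\xi(2^\omega)$. The positive powers contribute a multiple of $2^\omega$, and the negative powers contribute at most $2^{m-\omega}\le1/8$. So $\theta$ has the stated form.

To enforce $\theta=P_\xi(2^\omega)$, we start from $1$ and multiply by one factor of (3) at a time. Each step is one of
$$w=2^{-\omega\gamma}v,\qquad w=v+2^{\omega\alpha_j}v,\qquad w=v-u+2^{\omega\beta_i}u\ \text{ with }\ u=\xi_iv.$$
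All quantities are nonnegative, so Lemma 1 and (2) express each step exactly and in polynomial size. ∎

One integer variable now expresses a universal quantifier.

**Corollary 1.** *For binary $\xi$ and with $\theta$ as in Proposition 1, it holds $\Gamma(\xi,\eta)=0$ for all $\eta$ if and only if there is a $q\in\mathbb Z$ with*
$$0\le\theta-2^\omega q\le\tfrac12.\tag{4}$$

*Proof.* The remainder of $\theta$ modulo $2^\omega$ is $N_\Gamma(\xi)+\varepsilon$. ∎

## 4. A Single-Level Reformulation for General Mixed-Integer Problems

Corollary 1 applies to binary vectors, whereas $x$ and $y$ may be continuous and unbounded. We therefore attach a short discrete label to every optimal answer of the follower.

For $s\in\mathbb R^{m_y}_{\ge0}$, we call $\Delta\in Y$ an *improving step* if $s+D\Delta\ge0$ and $f^\top\Delta<0$. Let $\Omega$ be the set of all $s\ge0$ that have no improving step. Since $Y$ is an additive group,
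$$\mathcal F=\{(x,y)\in X\times Y: Ax+By\ge a,\ Cx+Dy-b\in\Omega\}.\tag{5}$$

The next lemma is the test-set argument of Cook et al. (1986). We include its proof.

**Lemma 2.** *There is a short integer $R$ such that every $s\ge0$ with $s\notin\Omega$ has an improving step with $\|\Delta\|_\infty\le R$.*

*Proof.* Let $\Delta$ be an improving step. Let $K$ be the cone of all $g$ with $(Dg)_i\ge0$ if $(D\Delta)_i\ge0$, and $(Dg)_i\le0$ otherwise. By Carathéodory's theorem, $\Delta=\sum_{k=1}^{n_y}\lambda_kg_k$ with $\lambda\ge0$ and short integer vectors $g_k\in K$. The vector
$$g_0=\Delta-\sum_k\lfloor\lambda_k\rfloor g_k$$
lies in $K\cap Y$ and has norm at most $n_y\max_{k\ge1}\|g_k\|_\infty$.

Since $f^\top\Delta<0$, some $g\in\{g_0\}\cup\{g_k:\lambda_k\ge1\}$ satisfies $f^\top g<0$. Both $g$ and $\Delta-g$ belong to $K$. Hence, $(Dg)_i\ge\min\{0,(D\Delta)_i\}\ge-s_i$ for all $i$, and $g$ is an improving step. ∎

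Let $G$ be a nonnegative integer square matrix of order $m_y+1$. We call $G$ *safe* if $s\in\Omega$ holds whenever $(s,1)=G\mu$ for some $\mu$ with strictly positive entries.

**Lemma 3.** *There is a polynomially bounded $\ell$ such that $s\in\Omega$ if and only if $(s,1)=G\mu$ for some $\mu>0$ and some safe $G$ with entries less than $2^\ell$.*

*Proof.* Sufficiency holds by definition. For necessity, we split $\Delta$, $D$, and $f$ into integer and continuous parts, indexed by $\mathrm I$ and $\mathrm C$. By Farkas' lemma and linear duality, an integer vector $\Delta_{\mathrm I}$ extends to an improving step for $s$ if and only if
$$
\begin{aligned}
u^\top(s+D_{\mathrm I}\Delta_{\mathrm I})&\ge0 &&\text{for all extreme rays } u \text{ of } \{u\ge0: D_{\mathrm C}^\top u=0\},\\
u^\top(s+D_{\mathrm I}\Delta_{\mathrm I})&>f_{\mathrm I}^\top\Delta_{\mathrm I} &&\text{for all vertices } u \text{ of } \{u\ge0: D_{\mathrm C}^\top u=f_{\mathrm C}\}.
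\end{aligned}
$$
By Lemma 2, only $\|\Delta_{\mathrm I}\|_\infty\le R$ matters. Thus, there is a finite set $\mathcal H$ of short linear forms on $\mathbb R^{m_y+1}$, which we take to include the coordinate forms, such that membership of $s$ in $\Omega$ depends only on the signs of $h(s,1)$ for $h\in\mathcal H$.

Fix $s\in\Omega$. Let $K$ be the cone defined by $h\ge0$ for all $h\in\mathcal H$ with $h(s,1)\ge0$ and by $h\le0$ for all $h\in\mathcal H$ with $h(s,1)\le0$. It lies in the nonnegative orthant and contains $(s,1)$. By Carathéodory's theorem, $(s,1)$ is a strictly positive combination of at most $m_y+1$ short integer vectors of $K$. We use them as the columns of $G$, repeating a column if necessary.

No $h\in\mathcal H$ takes both a positive and a negative value on these columns. Therefore, the sign of $h(G\mu)$ is the same for all $\mu>0$. Every $(s',1)=G\mu$ with $\mu>0$ thus has the same signs as $(s,1)$, and $G$ is safe. ∎

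We now prove the main result.

**Theorem 1.** *For every instance of Problem (1), one can compute in polynomial time a conic formulation of $\mathcal F$. Its additional variables are continuous or binary, except for one general integer variable. In particular, minimizing $c^\top x+d^\top y$ over this system gives the same infimum as Problem (1), and the optimal points project onto $\mathcal S$.*

*Proof.* We encode $G$ by binary variables via $G_{ik}=\sum_{j<\ell}2^j\xi_{ikj}$. By Lemma 2, $G$ is not safe if and only if there is an integer vector $\Delta_{\mathrm I}$ with $\|\Delta_{\mathrm I}\|_\infty\le R$ for which the system
$$\mu>0,\qquad G\mu=(s,1),\qquad s+D\Delta\ge0,\qquad f^\top\Delta<0$$
has a real solution $(\mu,s,\Delta_{\mathrm C})$. For given $G$ and $\Delta_{\mathrm I}$, linear optimization decides this in polynomial time. Hence, we can build a circuit $\Gamma$, with $\eta$ encoding $\Delta_{\mathrm I}$, such that $G$ is safe if and only if $\Gamma(\xi,\eta)=0$ for all $\eta$.

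Let $e_i$ denote the $i$th unit vector, and consider the system
$$
\begin{aligned}
&x\in X,\quad y\in Y,\quad \xi\text{ binary},\quad q\in\mathbb Z,\quad Ax+By\ge a,\\
&(Cx+Dy-b,\,1)=\sum_{i,k,j}2^ju_{ikj}\,e_i,\\
&u_{ikj}=\xi_{ikj}\mu_k,\quad 1\le\mu_k\nu_k\quad\text{for all } i,k,j,\\
&\theta=P_\xi(2^\omega),\quad 0\le\theta-2^\omega q\le\tfrac12 .
\end{aligned}\tag{6}
$$
The products $\xi_{ikj}\mu_k$ are expressed by (2), and the equation for $\theta$ by Proposition 1. The cone constraint $1\le\mu_k\nu_k$ has a solution $\nu_k$ if and only if $\mu_k>0$. By Corollary 1, the last line is solvable if and only if $G$ is safe. Lemma 3 and (5) thus show that (6) projects onto $\mathcal F$. ∎

**Remark 1.** A Dantzig–Wolfe reformulation spends one constraint on each extreme answer of the follower. Model (6) also accounts for exponentially many alternatives, namely as monomials of (3), but it keeps them in product form. The price is that $q$ may need exponentially many bits. Moreover, the system has no Slater point. Model (6) is therefore not suited to floating-point solvers.

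## 5. Exploiting Binary Leader Variables

We now turn to the setting of Lefebvre and Schmidt (2025).

**Assumption 1.** *The leader's variables are binary, and $\{y\in Y: Cx+Dy\ge b\}$ is bounded for every $x\in\{0,1\}^{n_x}$.*

In this case, the additional binary variables can be removed, because $\varphi(x)$ itself can be read off the digits of $\theta$. Placing a value in the middle digits of a count is an idea of Toda (1991) and Green et al. (1995).

We use Toda's theorem in the following form; see also Arora and Barak (2009, Chapter 17). For every language in the polynomial hierarchy and every polynomial $e$, there is a polynomial-time predicate $\Pi(w,h,\eta)$, with $|h|$ and $|\eta|$ polynomial in $|w|$, that has the following property. For every $w$ and all but a fraction $2^{-e(|w|)}$ of the strings $h$, the number of $\eta$ satisfying $\Pi(w,h,\eta)$ is odd if and only if $w$ is in the language.

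**Proposition 2.** *Let $g$ assign to an instance $I$ and a vector $x\in\{0,1\}^n$ an integer $g(x)\in[0,2^\ell)$. Suppose that $n$ and $\ell$ are polynomially bounded and polynomial-time computable from $I$, and that the bits of $g$ form a language in the polynomial hierarchy. Then, one can compute from $I$ in polynomial time a conic system in $x$, $\rho$, one integer variable, and further continuous variables. For every binary $x$, this system is feasible and all its solutions satisfy $|\rho-g(x)|\le1/4$.*

*Proof.* We apply Toda's theorem to the bits $i=0,\dots,\ell-1$ of $g(x)$, with inputs padded to a common length and with error $2^{-\ell-3}$. Let $N(x,i,h)$, $h\in\{0,1\}^k$, be the resulting counts, and set
$$N_0(x)=\sum_i2^i\,|\{h: N(x,i,h)\text{ is odd}\}|.$$
Then $0\le N_0(x)\le2^k(2^\ell-1)$ and $|2^{-k}N_0(x)-g(x)|\le1/8$.

Let $M=k+\ell+1$. If $z$ is congruent to $0$ or $-1$ modulo $2^j$, then $3z^4+4z^3$ is congruent to the same value modulo $2^{2j}$. We apply this map $\lceil\log_2M\rceil$ times to $N(x,i,h)$ and square the result. Modulo $2^M$, the outcome $N'(x,i,h)$ equals $1$ if $N(x,i,h)$ is odd and $0$ otherwise.

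Sums and products of circuit counts are again circuit counts, and each application of the map enlarges the circuit by a constant factor. We thus obtain, in polynomial time, a circuit $\Gamma$ with
$$N_\Gamma(x)=\sum_{i,h}2^iN'(x,i,h)\equiv N_0(x)\pmod{2^M}.$$

Take the system of Proposition 1 for $\Gamma$ and $M$, and add
$$\theta=2^Mq+2^k\rho,\qquad 0\le\rho\le2^\ell,\qquad q\in\mathbb Z.$$
Since $\omega\ge M$, the number $\theta$ is congruent to $N_0(x)+\varepsilon$ modulo $2^M$. Both $N_0(x)+\varepsilon$ and $2^k\rho$ lie in $[0,2^{M-1}]$. Hence, the only possible value is $\rho=2^{-k}(N_0(x)+\varepsilon)$. This value is feasible and lies within $1/4$ of $g(x)$. ∎

Under Assumption 1, a nonempty follower's relaxation is a polytope with short vertices, so we may add short redundant bounds on $y$. Let $U$ be a short integer with $|f^\top y|<U$ for all feasible $y$ of the follower. We set $\varphi(x)=0$ if the follower is infeasible and write
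$$U-\varphi(x)=p(x)/r(x)\tag{7}$$
in lowest terms. The positive integers $p(x)$ and $r(x)$ are short. Bisection and continued fractions compute them with polynomially many calls to an NP oracle.

**Theorem 2.** *Under Assumption 1, one can compute in polynomial time a conic formulation of $\mathcal F$ with three integer variables in addition to those of Problem (1). If $Y=\mathbb Z^{n_y}$, one additional integer variable suffices.*

*Proof.* We keep $x\in\{0,1\}^{n_x}$, $y\in Y$, $Ax+By\ge a$, and $Cx+Dy\ge b$. It remains to express $f^\top y\le\varphi(x)$.

If $Y=\mathbb Z^{n_y}$, then $r(x)=1$. We apply Proposition 2 to $g=p$ and add $U-f^\top y\ge\rho-1/2$. Since $f^\top y$ is an integer, this is equivalent to $U-f^\top y\ge p(x)$.

In general, choose a polynomially bounded $\ell'$ with $p(x)r(x)<2^{\ell'}$ for all $x$, and apply Proposition 2 to $g=2^{\ell'}p+pr$. We add integer variables $q_1,q_2$ with
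$$|\rho-2^{\ell'}q_1-q_2|\le\tfrac14,\qquad 0\le q_2\le2^{\ell'}-1,\qquad q_1^2\le(U-f^\top y)\,q_2 .$$
The linear constraints hold if and only if $q_1=p(x)$ and $q_2=p(x)r(x)$. The cone constraint then reads $U-f^\top y\ge p(x)/r(x)$. ∎

Applying Proposition 2 to an indicator function and requiring $\rho\ge1/2$ gives the following result.

**Corollary 2.** *Every family of sets $W_I\subseteq\{0,1\}^n$, with $n$ given in unary and membership decidable in the polynomial hierarchy, has polynomial-time computable conic formulations with one additional integer variable. In particular, feasibility of conic systems with a single integer variable is hard for every level of the hierarchy.*

This covers, for instance, binary linear multilevel problems with any fixed number of levels.

**Remark 2.** No constant number of integer variables suffices for continuous linking variables. Let $x\in[0,1]^n$, let a continuous follower maximize $\sum_iy_i$ subject to $y\le x$ and $y\le1-x$, and let the leader require $y=0$. Then $\mathcal F=\{0,1\}^n\times\{0\}$. In a convex system, two solutions whose integer variables agree modulo $2$ have a feasible midpoint. Hence, at least $n$ integer variables are needed. This is the midpoint lemma of Lubin et al. (2022).

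## 6. A Reformulation with Convex Quadratic Constraints

Lefebvre and Schmidt (2025) state their reformulations on the level of optimal points. We now show that convex quadratic constraints suffice for this notion. The idea is to let the objective function compute the large numbers.

A *program* is a sequence of integers that starts with $1$. Each further term is the sum, the difference, or the product of two earlier terms, or a quotient $\lfloor v/v'\rfloor$ of earlier terms $v\ge0$ and $v'\ge1$. Remainders are thus available as well. A program is specified by its instructions, not by its values. The next lemma is a version of the simulation of Bertoni et al. (1985).

**Lemma 4.** *Fix a language in PSPACE. For an instance $I$ and $n$ in unary, let $W$ be the set of $\xi\in\{0,1\}^n$ such that $(I,\xi)$ is in the language. One can compute in polynomial time a program with last term*
$$T=\sum_{\xi\in W}4^{\operatorname{ind}(\xi)},\qquad \operatorname{ind}(\xi)=\sum_k2^{k-1}\xi_k.$$

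*Proof.* Since PSPACE equals alternating polynomial time (Chandra et al. 1981), we can describe $W$ by a quantified NAND circuit. Let it have $n'\ge1$ variables, the first $n$ of which are the free variables $\xi$. We set $J=2^{n'}$ and identify assignments with their indices $0,\dots,J-1$. The table of a Boolean function $g$ in base $\gamma\ge4$ is $[g]_\gamma=\sum_{i<J}g(i)\gamma^i$.

*Change of base.* If $\delta\ge4$ and $\delta^J\le\gamma$, then
$$[g]_\delta=[g]_\gamma\bmod(\gamma-\delta).\tag{8}$$
Indeed, the two tables are congruent modulo $\gamma-\delta$, and $0\le[g]_\delta<\delta^J-\delta$.

*Products.* Let $\gamma=\delta^{J^3}$. By (8), the tables of $g$ and $h$ in base $\gamma$ give their tables in the bases $\delta^{J+1}$ and $\delta^{J^2-J}$. We claim that
$$[gh]_\delta=\Big(\big([g]_{\delta^{J+1}}\,[h]_{\delta^{J^2-J}}\big)\bmod(\delta^{J^2}-1)\Big)\bmod\delta^J.\tag{9}$$
In the product, the term $g(i)h(i')$ has exponent $(J+1)i+(J^2-J)i'$. Modulo $J^2$, this equals $i+J\,((i-i')\bmod J)$. These reduced exponents are pairwise distinct, so the first remainder in (9) is the sum of the reduced terms. A reduced exponent is less than $J$ if and only if $i=i'$. This proves (9).

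*Other operations.* Let $\gamma_k=\gamma^{2^{k-1}}$. Then $[1]_\gamma=\prod_k(1+\gamma_k)$, the table of the $k$th variable is $\gamma_k[1]_\gamma/(1+\gamma_k)$, and $[1-g]_\gamma=[1]_\gamma-[g]_\gamma$. To fix the $k$th variable to $0$, we multiply $g$ by the negation of this variable and then multiply the table by $1+\gamma_k$. To fix it to $1$, we multiply $g$ by the variable and then the table by $(1+\gamma_k)/\gamma_k$. A universal quantifier is the product of these two restrictions, and an existential one follows by negation.

Hence, the table of the quantified circuit requires a polynomial number $N$ of products. We start in base $4^{J^{3N}}$, which takes $3n'N$ squarings. After each product, we convert all tables to the next base by (8). We end in base $4$, and reduction modulo $4^{2^n}$ gives $T$. ∎

**Lemma 5.** *Given a program, one can compute in polynomial time a quadratic system in integer variables with the following properties. It has a variable for each term and a variable $t$. Its nonlinear constraints have the form $u^2\le w$. The minimum of $t$ is attained, and every minimizer assigns to each term its true value.*

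*Proof.* We first rewrite the program so that it only uses sums, differences, exact halving, squares, and rounded square roots. Products follow from $2uv=(u+v)^2-u^2-v^2$. For $z\ge0$ and $z'\ge1$, set $\Lambda=z^2+1$ and $E=\Lambda z'$. Then
$$\lfloor z/z'\rfloor=\big\lfloor\sqrt{E^2+2\Lambda z+\Lambda}\big\rfloor-E,$$
because $k=\lfloor z/z'\rfloor$ satisfies $(E+k)^2\le E^2+2\Lambda z+\Lambda<(E+k+1)^2$.

Let $v_1^*=1,v_2^*,\dots$ be the terms of the new program. We introduce integer variables $v_j,t_j$ with $v_1=1$ and $t_1=2$. For $j\ge2$, we impose the following.

- For a linear step, we impose its equation and set $\sigma_j=0$.
- For the square of term $i$, we impose $v_i^2\le v_j$ and set $\sigma_j=1$.
- For the root of term $i$, we impose $v_j^2\le v_i$ and set $\sigma_j=-1$.

In each case, we add
$$t_j\ge t_{j-1}^4+\sigma_jv_j,$$
written as $t_{j-1}^2\le e_j$ and $e_j^2\le t_j-\sigma_jv_j$ with an integer variable $e_j$. The last $t_j$ is $t$. The true values, together with $t_1^*=2$ and $t_j^*=(t_{j-1}^*)^4+\sigma_jv_j^*$, are feasible.

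By induction, every solution satisfies $t_j\ge2$ and $t_j\ge|v_i|$ for all $i\le j$, as well as
$$t_j\ge t_{j-1}^4-t_{j-1}.\tag{10}$$
Indeed, a linear step has $|v_j|\le2t_{j-1}$, a square has $v_j\ge0$, and a root has $|v_j|\le t_{j-1}$. Applying these bounds to the true values also gives $t_j^*\le\tau^4+\tau^2$ for $\tau=t_{j-1}^*$.

We show by induction that $t_j\ge t_j^*$, with equality only if $v_i=v_i^*$ for all $i\le j$. If $t_{j-1}\ge\tau+1$, then (10) gives
$$t_j\ge(\tau+1)^4-(\tau+1)>\tau^4+\tau^2\ge t_j^*.$$
If $t_{j-1}=\tau$, all earlier terms have their true values. The constraint of step $j$ and integrality then give $\sigma_jv_j\ge\sigma_jv_j^*$, with equality only if $v_j=v_j^*$. This proves the claim. ∎

It remains to look up a digit of $T$ without affecting the objective function. For this, we replace half-spaces by large balls.

**Proposition 3.** *Let $W$ be as in Lemma 4 and nonempty. One can compute in polynomial time a quadratic system in integer variables, including $\xi$ and $t$, such that the minimizers of $t$ project onto $W$. All nonlinear constraints have the form $u^2\le w$.*

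*Proof.* For binary $\xi$, consider the integer system with $v_n=T$, $v_0=1$, and, for $k=1,\dots,n$,
$$
\begin{gathered}
v_k=4^{2^{k-1}}v_k^++v_k^-,\qquad 0\le v_k^-\le4^{2^{k-1}}-1,\\
|v_{k-1}-v_k^+|\le T(1-\xi_k),\qquad |v_{k-1}-v_k^-|\le T\xi_k.
\end{gathered}
$$
Step $k$ selects the upper or the lower half of the remaining digits. So $v_0$ is the digit of $T$ at position $\operatorname{ind}(\xi)$, and the system is solvable if and only if $\xi\in W$. Let $z$ be the vector of all $4n+1$ variables, including $\xi$. Every solution satisfies $\|z\|_2^2\le\Lambda:=(4n+1)(T+1)^2$.

Write the system as inequalities $\alpha^\top z\le\beta$ with integer coefficients, and replace each of them by
$$\|z+\Lambda\alpha\|_2^2\le\Lambda^2\|\alpha\|_2^2+2\Lambda\beta+\Lambda.\tag{11}$$
This is equivalent to $\|z\|_2^2+2\Lambda(\alpha^\top z-\beta)\le\Lambda$. For integer $z$, it implies $\alpha^\top z\le\beta$. Conversely, it holds whenever $\alpha^\top z\le\beta$ and $\|z\|_2^2\le\Lambda$. The integer solutions are therefore unchanged.

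By Lemma 4, one program computes all entries of $\Lambda\alpha$ and all right-hand sides in (11). We take the system of Lemma 5 for this program and replace these numbers in (11) by the corresponding variables. Each constraint then reads $\|z+u\|_2^2\le u_0$. It is jointly convex and splits into linear constraints and one constraint of the stated form per coordinate.

If $t$ takes its minimal value from Lemma 5, all coefficients are correct, and the constraints (11) are solvable exactly for $\xi\in W$. Since $W\ne\emptyset$, this value of $t$ is attained. ∎

**Theorem 3.** *Let Assumption 1 hold, and let Problem (1) be feasible. One can compute in polynomial time a mixed-integer problem with a linear objective function, linear constraints, and constraints of the form $u^2\le w$ whose optimal points project onto $\mathcal S$.*

*Proof.* Let $W$ consist of the binary encodings of the triples $(x,p(x),r(x))$ from (7). To the system of Proposition 3, we add
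$$y\in Y,\qquad Ax+By\ge a,\qquad Cx+Dy\ge b,\qquad r\,(U-f^\top y)\ge p.$$
Since $r$ is given by binary digits and $0\le U-f^\top y\le2U$, the last constraint has an exact linearization (McCormick 1976).

Let $t^*$ be the minimum in Proposition 3. The solutions with $t=t^*$ project onto $\mathcal F$, which is nonempty and compact. All other solutions have $t\ge t^*+1$. Choose a short $M$ that exceeds $2|c^\top x+d^\top y|$ for all binary $x$ and all feasible $y$ of the follower. Then, every minimizer of $c^\top x+d^\top y+Mt$ has $t=t^*$, and the claim follows. ∎

Taking $n=1$ in Proposition 3, and letting the only element of $W$ be the answer to a PSPACE-complete problem, gives the following.

**Corollary 3.** *Consider pure-integer problems with a linear objective function, linear constraints, and constraints $u^2\le w$. Computing the value of a given binary variable in an optimal solution is PSPACE-hard, even if an optimal solution exists and all optimal solutions agree on this variable.*

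## 7. Limits of Polynomial-Size Reformulations

We finally show that the problem classes used above are needed. Let $\exists\mathbb R$ denote the class of problems that reduce in polynomial time to the solvability of polynomial systems over the reals. It contains NP and is not known to contain coNP. Bounds like the following go back to Tarasov and Khachiyan (1980).

**Lemma 6.** *Feasibility of quadratic systems is in $\exists\mathbb R$. If all variables are integer, it is in NP.*

*Proof.* Write the constraints as $z^\top Q_iz+\alpha_i^\top z\le\beta_i$ with integer data and $Q_i\succeq0$. In this proof, "bounded" means at most $2^{\mathrm{poly}}$ in the encoding length of the system.

Suppose that some $\Delta$ satisfies $Q_i\Delta=0$ and $\alpha_i^\top\Delta\le0$ for all $i$, as well as $\alpha_k^\top\Delta<0$ for some $k$. We may take $\Delta$ integer. Deleting constraint $k$ does not affect feasibility, because adding a large multiple of $\Delta$ repairs it. We repeat this step, using linear optimization, until no such $\Delta$ exists.

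By linear duality, there are then bounded $\lambda_i\ge1$ and $g_i$ with $\sum_i\lambda_i\alpha_i=\sum_iQ_ig_i$. Every solution $z$ satisfies
$$\sum_i\big(\lambda_i\,z^\top Q_iz+g_i^\top Q_iz\big)\le\sum_i\lambda_i\beta_i.$$
By the Cauchy–Schwarz inequality, all $z^\top Q_iz$ are bounded, and hence so are all $Q_iz$. Since $\alpha_i^\top z\le\beta_i$ and $\sum_i\lambda_i\alpha_i^\top z=\sum_ig_i^\top Q_iz$, all $\alpha_i^\top z$ are bounded as well.

Thus, $z$ has bounded distance from the common kernel of all $Q_i$ and $\alpha_i^\top$. This kernel has a bounded integer basis, and translations along it preserve the constraints. Subtracting a suitable integer combination of the basis gives a bounded solution. Its integer components can be guessed bit by bit, which proves both claims. ∎

**Theorem 4.** *Consider instances of Problem (1) in which all variables are binary.*

(i) *Unless $\Sigma_2^P=\mathrm P^{\mathrm{NP}}$, no polynomial-time algorithm maps every feasible instance to an MILP whose optimal points project onto $\mathcal S$.*

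(ii) *Unless $\Sigma_2^P\subseteq\exists\mathbb R$, no polynomial-time algorithm computes a quadratic formulation of $\mathcal F$. For pure-integer quadratic formulations, it suffices to assume $\mathrm{NP}\ne\mathrm{coNP}$.*

(iii) *Unless $\Sigma_2^P\subseteq\exists\mathbb R$, no polynomial-time algorithm computes a conic formulation of $\mathcal F$ in which all integer variables have explicit bounds.*

*Proof.* Deciding whether the optimal value of a feasible binary instance is at most a given threshold is $\Sigma_2^P$-hard (Jeroslow 1985). For (i), an optimal point of an MILP can be computed in polynomial time with an NP oracle. For (ii), we add the threshold as a linear constraint and apply Lemma 6. For (iii), we add the threshold and express the bounded integer variables by binary digits. The resulting feasibility problem is in $\exists\mathbb R$. ∎

In particular, if $\Sigma_2^P\not\subseteq\exists\mathbb R$, then the number one in Theorem 2 is optimal.

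## 8. Conclusion

The $\Sigma_2^P$-hardness of mixed-integer linear bilevel optimization rules out polynomial-size mixed-integer linear reformulations unless the polynomial hierarchy collapses. It does not rule out convex ones. Second-order cones describe the feasible set of every rational optimistic instance exactly. For feasible instances with a binary leader and a bounded follower, convex quadratic constraints describe the optimal solutions. In both cases, the difficulty moves from the number of constraints to the length of the solutions.

Two questions remain open. The first is whether one additional integer variable also suffices in Theorem 2 if the follower has continuous variables. The second is whether, for structured followers, the product form (3) can be truncated to give numerically usable relaxations.
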